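\documentclass[english]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tu}{\tilde u}
\newcommand{\fq}{\mathfrak{q}}

\begin{document}

\begin{center}
{\Large\textbf{A Logarithmic Threshold for Coupled Gibbs Samplers\\[1mm] in Multilevel Monte Carlo}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Jasra, Law and Xu estimate multilevel increments by running two Gibbs samplers with the same random numbers. We ask how well conditioned the targets must be for this to give a variance of order $\epsilon^2$, where $\epsilon$ is the distance between levels. Let $\kappa$ be the condition number of strongly log-concave targets on $\R^k$. For the random scan, it is enough that $\kappa-1$ is below an absolute constant. For the deterministic scan, $\kappa-1\le c/\log k$ is enough, whereas coordinatewise contraction criteria need order $k^{-1/2}$. No absolute constant works for this scan: with $\kappa-1$ of order $(\log k)^{-1/2}$, the variance can exceed $\epsilon^\beta$ for any prescribed $\beta>0$, and no other coupling of the coordinate updates keeps the chains within $O(\epsilon)$ in mean square. For a Gaussian interaction of size $a$ plus a non-Gaussian part of size $\theta$, we prove that the boundary is $a\theta\log k\asymp1$. The failure occurs because a deterministic scan of an almost isotropic target can simulate a weakly damped Hamiltonian flow.
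\end{abstract}

\section{Introduction}

Suppose that we want an expectation under a probability measure on $\R^k$ that can be reached only through approximations $\pi^{(0)},\pi^{(1)},\dots$ of increasing accuracy and cost. Multilevel Monte Carlo \cite{giles} estimates $\pi^{(0)}(\varphi)$ and the increments $[\pi^{(l)}-\pi^{(l-1)}](\varphi)$ separately. Its efficiency is determined by the variance of the increment estimators. If consecutive levels differ by $\epsilon$, the benchmark is a variance of order $\epsilon^2$ per sample.

For problems where exact sampling is unavailable, Jasra, Law and Xu \cite{jlx} write a Markov chain for each level as an iterated random map and give both maps the same inputs. Their variance bound rests on a mean-square contraction assumption, their (A4). They recommend rejection-free samplers and suspect that this assumption can be substantially relaxed. They verify it for the deterministic scan Gibbs sampler when every coordinate update has squared Lipschitz constant below $1/k$.

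That is a condition on the algorithm, and one would like a condition on the target. For Langevin algorithms with small steps, any finite condition number gives contraction \cite{gmsvz}. This article asks what the Gibbs sampler needs. In particular, is there some $\kappa>1$ such that condition number at most $\kappa$ guarantees the benchmark in every dimension? The answer depends on the scan.
\begin{itemize}
\item For the random scan there is such a $\kappa$, and the variance bound is free of the dimension.
\item For the deterministic scan of \cite{jlx} there is none. The benchmark holds when $\kappa-1\le c/\log k$, but the variance exponent can be arbitrarily small when $\kappa-1$ is a large multiple of $(\log k)^{-1/2}$.
\item If the condition of \cite{jlx} is imposed only on the non-Gaussian part of the target, we determine the boundary between success and failure up to constants.
\end{itemize}

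Coupling Gibbs updates by inversion of distribution functions is discussed by Neal \cite{neal}. Sixta and Rosenthal \cite{sixta} prove optimality of common random numbers under monotonicity assumptions, which we do not make. Contraction is known under Dobrushin conditions \cite{wangwu}. Like the condition of \cite{jlx}, these require $\kappa-1=O(k^{-1/2})$ in the worst case. Marton's Euclidean criterion \cite{marton} uses a matrix whose rows come from Hessians at different points, so it is not a bound on $\kappa$. Recent mixing results, such as \cite{alz} for the random scan and \cite{blanca} for the deterministic scan, concern the law of a single chain and do not say whether a given coupling works. To our knowledge, none of the three statements above was known.

We use several existing ideas. The Gaussian Gibbs sampler is a noisy Gauss--Seidel iteration \cite{rs}, and Oswald \cite{oswald} showed that triangular truncation can slow that iteration by logarithmic factors. That noise and shear together produce expansion is known for stochastic differential equations \cite{bg,ce}. Our example joins these two effects. Our general upper bound uses the Rademacher--Menshov chaining argument.

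Section \ref{sec:meth} defines the coupled samplers. Section \ref{sec:theory} states the results, Section \ref{sec:ex} describes the example, and Section \ref{sec:sum} says what remains open. The upper bounds are proved in Appendix \ref{app:A} and the lower bounds in Appendix \ref{app:B}.

\section{Methodology}\label{sec:meth}

\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm of a vector or tensor and $\|\cdot\|$ for an operator norm. For positive definite $A$, $|x|_A^2=x^TAx$. The Lipschitz constant of $\varphi$ is $\|\varphi\|_{\Lip}$. The norm in $L^2(\pi)$ of a scalar or tensor valued function is $\|\cdot\|_2$. We put $\ell_k=\log_2(2k)$. Positive constants $c,C$ may change between occurrences, and $C_k$ depends only on $k$.

\subsection{Set-Up}

Each increment involves two levels. We write their potentials as the ends of the segment
$$
V_s=V+sD,\qquad 0\le s\le\epsilon,\qquad \sup_x|\nabla D(x)|\le1,
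$$
where $V,D:\R^k\to\R$ are smooth. Let $\pi_s(dx)\propto e^{-V_s(x)}dx$. The increment is $[\pi_\epsilon-\pi_0](\varphi)$.

\subsection{Approach}

Let $T_i^s(x,z)$ be the quantile of order $\Phi(z)$ of the conditional law of $x_i$ given the other coordinates under $\pi_s$. Here $\Phi$ is the standard normal distribution function. An \emph{update} at $i$ replaces $x_i$ by $T_i^s(x,Z)$, with a fresh standard normal $Z$. A \emph{sweep} consists of $k$ updates. Its indices are $1,\dots,k$ for the deterministic scan, and independent and uniform for the random scan. Let $K_s$ be the kernel of a sweep.

The coupled chain $(X_n,Y_n)$ performs sweeps for $\pi_0$ and $\pi_\epsilon$ with the same indices and the same normal variables. We call it \emph{stationary} if its initial law is invariant and has marginals $\pi_0,\pi_\epsilon$. Such a law exists, because the coupled kernel is Feller and preserves the compact convex set of couplings. For a stationary coupled chain, set
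$$
\cV_N(\varphi)=N\,\E\Big[\Big(\frac1N\sum_{n=1}^N\{\varphi(Y_n)-\varphi(X_n)\}-[\pi_\epsilon-\pi_0](\varphi)\Big)^2\Big].
$$
This is the quantity controlled in \cite[Theorem 3.1]{jlx}, taken here in equilibrium.

\section{Theoretical Results}\label{sec:theory}

\subsection{Assumptions}

\begin{itemize}
\item[\textbf{(H1)}] There is $\eta\le1/2$ such that $\|\nabla^2V_s(x)-I\|\le\eta$ for all $x$ and $s\in\{0,\epsilon\}$.
\item[\textbf{(H2)}] There are $a,\theta\in(0,1/4]$ such that each of $V_0,V_\epsilon$ has the form $\frac12x^TAx+W(x)$, where $A$ is symmetric with unit diagonal and
$$
\|A-I\|\le a,\qquad \sum_{i=1}^k\sup_x|\nabla\partial_iW(x)|^2\le\theta^2 .
$$
\end{itemize}

After a dilation, which commutes with the sampler, Hessian bounds with ratio $\kappa$ become (H1) with $\eta=(\kappa-1)/(\kappa+1)$. Assumption (H2) implies (H1) with $\eta=a+\theta$. Its condition on $W$ is a summed form of the $1/k$ condition of \cite{jlx}.

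\subsection{Main Results}

The first theorem needs only a bound on the condition number.

\begin{theorem}\label{thm:1}
There are absolute constants $c_0>0$, $C<\infty$ and $\varrho<1$ with the following property. Assume (H1) and one of:
\begin{enumerate}
\item the scan is random and $\eta\le c_0$, in which case put $b_k=1$;
\item the scan is deterministic and $\eta\le c_0/\ell_k$, in which case put $b_k=\ell_k$.
\end{enumerate}
Then the stationary coupled chain is unique in law, and for all $N\ge1$ and all Lipschitz $\varphi$,
$$
\cV_N(\varphi)\le C\,b_k^2\,\|\varphi\|_{\Lip}^2\,\epsilon^2 .
$$
Moreover, two copies of either sampler, started independently from its target and given the same random numbers, satisfy $\E|X_n-\tilde X_n|^2\le Ck^{3/2}\varrho^n$.
\end{theorem}

The second theorem locates the boundary for the deterministic scan under (H2).

\begin{theorem}\label{thm:2}
Consider the deterministic scan and let $a,\theta\in(0,1/4]$.
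\begin{enumerate}
\item Suppose that $\theta(1+a\ell_k)\le1/16$ and that (H2) holds. Then every stationary coupled chain satisfies $\cV_N(\varphi)\le C_k\|\varphi\|_{\Lip}^2\epsilon^2$ for all $N$ and all Lipschitz $\varphi$.
\item For each $\beta\in(0,1]$ there is $C_\beta$ such that the following holds if $a\theta\ell_k\ge C_\beta$. There are $V$, $D$ and a finite set $\mathsf F$ of Lipschitz functions such that, for all small $\epsilon$, (H2) holds and every stationary coupled chain satisfies
$$
\E|Y_0-X_0|^2\ge\epsilon^\beta,\qquad \max_{\varphi\in\mathsf F}\ \liminf_{N\to\infty}\cV_N(\varphi)\ge\epsilon^\beta .
$$
\end{enumerate}
\end{theorem}

The framework of \cite{jlx} allows any maps that sample the full conditionals. This freedom does not restore the benchmark.

\begin{prop}\label{prop:3}
Take $V,D$ as constructed for Theorem \ref{thm:2}(2). For each $\epsilon$, replace the coupling of each coordinate update by an arbitrary Markovian coupling, and take any stationary version of the resulting chain. Then $\E|Y_0-X_0|^2/\epsilon^2\to\infty$ as $\epsilon\to0$.
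\end{prop}

\begin{rem}
The choice $a=\theta=(C_\beta/\ell_k)^{1/2}$ gives counterexamples with $\kappa=1+O((\log k)^{-1/2})$. For large $k$, Theorem \ref{thm:1} applies to the random scan on the same targets. So a change of scan alone moves the variance from at least $\epsilon^\beta$ to $O(\epsilon^2)$. A hierarchy in which every increment is of this kind is obtained by using $V$ at even levels and $V+\epsilon_lD$ at odd levels, with $\epsilon_l\to0$.
\end{rem}

\subsection{Verifying the Assumptions}

Consider a Gaussian prior whose precision $A$ has unit diagonal, and a smooth negative log-likelihood $F(Ox)$ with design matrix $O$. One can take
$$
\eta=\|A-I\|+\|O\|^2\sup\|\nabla^2F\|,\qquad \theta=\|O\|\,|O|\sup\|\nabla^2F\|,
$$
where $|O|$ is the Frobenius norm. Thus (H1) places no restriction on the number of observations, while (H2) suits observations of low effective rank.

To compare with earlier criteria, let $A=I+\eta(k-1)^{-1/2}S$, where $S$ is a symmetric conference matrix. That is, $S$ has zero diagonal, entries $\pm1$ elsewhere, and $S^2=(k-1)I$. Such matrices exist for infinitely many $k$. For the Gaussian target with precision $A$, each update has squared Euclidean Lipschitz constant $\eta^2$, and the Dobrushin row sums are $\eta\sqrt{k-1}$. Both earlier criteria therefore need $\eta=O(k^{-1/2})$.

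\section{The Example}\label{sec:ex}

\subsection{Model and MCMC}

Let $p=\lfloor(k-1)/2\rfloor$. The state is $(y,x)\in\R\times\mathbb C^p$, scanned in the order $y,\mathrm{Re}\,x_1,\mathrm{Im}\,x_1,\mathrm{Re}\,x_2,\dots$. If $k$ is even, we add an independent standard normal coordinate that plays no role. Write $\langle x,x'\rangle=\sum_j\bar x_jx'_j$, and put
$$
e=p^{-1/2}(1,\dots,1),\qquad u(x)=\langle e,x\rangle,\qquad \Lambda=\frac{a\log p}{\pi}.
$$
Define a Hermitian circulant matrix by
$$
A_{jj}=1,\qquad A_{jl}=\frac{\ii a}{p}\cot\frac{\pi(j-l)}{p}\quad(j\ne l).
$$
It satisfies $Ae=e$, and its other eigenvalues are $1+a(1-2t/p)$ for $1\le t<p$. Hence $\|A-I\|\le a$. Let $L$ be its strictly lower triangular part. The example is
\begin{equation}\label{eq:ex}
V=\frac{y^2}2+\frac12\langle x,Ax\rangle+\frac1\Lambda F(u(x)),\qquad
D=\sin(y)\,\sin\Big(\frac{\mathrm{Re}\langle(I+L)e,x\rangle}{R}\Big).
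\end{equation}
Here $F:\mathbb C\to\R$ is smooth, radial and compactly supported, and equals $\log|u|$ on a wide annulus. The constant $R\ge|(I+L)e|$ is large, so $|\nabla D|\le1$. The non-Gaussian part of $V$ has size at most $\sqrt2\sup\|\nabla^2F\|/\Lambda$ in the sense of (H2).

\subsection{Mechanism}

The following description is informal. Although $A-I$ is small, its triangular part acts on $e$ almost as multiplication by $\ii\Lambda$. Apart from noise and the effect of $F$, a sweep therefore multiplies $u$ by about $\ii\Lambda/(1+\ii\Lambda)$. This is a rotation by $1/\Lambda$ with a damping of only $1/(2\Lambda^2)$. The force from $F$ is also turned through a right angle, so it acts as a Hamiltonian force.

Over $\Lambda^2$ sweeps, $u$ then behaves in a rotating frame like an Ornstein--Uhlenbeck process stirred by a point vortex. The vortex separates nearby paths faster than the damping brings them together. The factor $\sin y$ in $D$ supplies a discrepancy of order $\epsilon$ with a fresh random sign at each sweep, so the two levels cannot stay aligned.

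\section{Summary}\label{sec:sum}

Coupled Gibbs samplers attain the multilevel benchmark well outside the range of coordinatewise contraction criteria. However, being rejection free on an almost isotropic target is not sufficient, and the scan can decide the outcome.

Under (H2) the boundary $a\theta\log k\asymp1$ is sharp. Under (H1) alone, we have placed the threshold for the deterministic scan between the orders $1/\log k$ and $(\log k)^{-1/2}$, and we have not closed this gap. Proposition \ref{prop:3} does not cover couplings that treat a whole sweep as one multivariate draw. The example needs dimension exponential in $(\kappa-1)^{-2}$, and Theorem \ref{thm:1} shows that every example needs dimension exponential in $(\kappa-1)^{-1}$.

\appendix

\section{Variance Results}\label{app:A}

Throughout this appendix (H1) holds. We fix $s$ and write $\pi=\pi_s$. Let $E_J$ be conditional expectation under $\pi$ given the coordinates outside $J$, and $E_i=E_{\{i\}}$. For an interval $J=(i_0,i_1]$ put $P_J=E_{i_1}\cdots E_{i_0+1}$.

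Since $\frac12I\le\nabla^2V_s\le\frac32I$, three known results apply.
\begin{itemize}
\item The measure $\pi$ and its conditionals satisfy $\Var(f)\le2\E|\nabla f|^2$ \cite{bl}.
\item The measure $\pi$ is the image of the standard Gaussian under a $\sqrt2$-Lipschitz map \cite{caff}.
\item One random scan update has spectral gap at least $1/(3k)$ \cite{alz}. Equivalently,
\begin{equation}\label{eq:gap}
\Var_\pi(f)\le3\sum_i\|f-E_if\|_2^2 .
\end{equation}
\end{itemize}

We begin with the derivative of a quantile. The formula is a one-dimensional form of the Helffer--Sj\"ostrand representation \cite{hs}.

\begin{lem}\label{lem:G}
Let $v(s,y)$ be smooth, with $\frac12\le v_{yy}\le\frac32$ and $v_{sy}$ bounded. Let $y(s)$ be a quantile of fixed order of the density $\mu_s\propto e^{-v(s,\cdot)}$. Then $y'(s)=-(Gv_{sy})(y(s))$, where
$$
Gg(y)=\E_y\int_0^\infty e^{-\int_0^tv_{yy}(s,\xi_r)dr}g(\xi_t)\,dt,\qquad d\xi_t=-v_y(s,\xi_t)\,dt+\sqrt2\,dB_t .
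$$
The operator $G$ preserves positivity, satisfies $Gv_{yy}=1$, and has norm at most $2$ on $L^\infty$ and on $L^2(\mu_s)$.
\end{lem}

\begin{proof}
Implicit differentiation gives $y'=-w(y)$, where
$$
w(y)=\frac1{\mu_s(y)}\int_y^\infty\{v_s-\mu_s(v_s)\}\,\mu_s .
$$
If $y$ exceeds the mode $y_*$, then $\mu_s(y+t)/\mu_s(y)\le e^{-(y-y_*)t/2-t^2/4}$ for $t\geq0$. Since $v_s$ grows at most linearly, $w$ is bounded to the right of the mode. The left side is symmetric. Differentiating twice gives $w''-v_yw'-v_{yy}w=-v_{sy}$, so $w=Gv_{sy}$ by the Feynman--Kac formula. The norm bounds follow from $|Gg|\le\int_0^\infty e^{-t/2}\E_y|g(\xi_t)|dt$ and the invariance of $\mu_s$. For $g=v_{yy}$ the time integrand is an exact derivative, which gives $Gv_{yy}=1$.
\end{proof}

Let $G_i$ be this operator along the $i$th coordinate line. Differentiate the chain with respect to a parameter on which the initial point and $s$ may depend. An update at $i$ changes only the $i$th entry of the derivative $\delta$:
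\begin{equation}\label{eq:tan}
\delta_i\ \longleftarrow\ -\sum_{j\ne i}G_i(\partial_{ij}V_s)\,\delta_j-\dot s\,G_i(\partial_iD),
\end{equation}
with coefficients evaluated at the updated point. We call the recursion \emph{forced} if $\dot s=1$ and \emph{unforced} if $\dot s=0$. The sweep is $C^1$, and by \eqref{eq:tan} it is $C_k$-Lipschitz in $(s,x)$ for every value of the random numbers.

We follow the conditional moments of $\delta$ given the current state. Put $\omega=(\dot s/\eta,\delta)\in\R^{1+k}$, with indices $0,\dots,k$ and basis vectors $e_i$. Let $h_i\in\R^{1+k}$ have entry $\eta\partial_iD$ at $0$, entry $0$ at $i$, and entry $\partial_{ij}V_s$ at every other $j$. The matrix with rows $h_i(x)$ has norm at most $3\eta$. With $\Pi_i=I-e_ie_i^T$, recursion \eqref{eq:tan} multiplies $\omega$ by
$$
U_i=\Pi_i-e_i(G_ih_i)^T .
$$
Let $q\in\{1,2\}$, let the current state $X$ have law $\pi$, and let $\zeta$ be a weight determined by the past. The new coordinate is independent of the past given the other coordinates. Therefore an update at $i$ transforms $f=\E[\zeta\omega^{\otimes q}\mid X]$ into
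$$
\cT_if=U_i^{\otimes q}E_if .
$$
A sweep acts by $\cT=\cT_k\cdots\cT_1$ or by $\cT=(k^{-1}\sum_i\cT_i)^k$. Write $f^\circ$ for the entry of $f$ with all indices zero. Since $(\cT_if)^\circ=E_if^\circ$, the mean $\pi(f^\circ)$ is preserved.

\begin{lem}\label{lem:block}
For every interval $J$, $\|P_J-E_J\|\le2\eta\lceil\log_2|J|\rceil$ on $L^2(\pi)$.
\end{lem}

\begin{proof}
Split $J$ into consecutive halves $J_1,J_2$ and condition on the coordinates outside $J$. Let $f$ be a function of $x_{J_1}$ and $\nu$ a unit vector in the coordinates $J_2$. Then
$$
\partial_\nu E_{J_1}f=-\Cov(f,\partial_\nu V_s\mid x_{J_2}),
$$
and $\partial_\nu V_s$ is $\eta$-Lipschitz in $x_{J_1}$. Two uses of the Poincar\'e inequality give $\Var(E_{J_1}f)\le4\eta^2\Var(f)$. Hence $\|E_{J_2}E_{J_1}-E_J\|\le2\eta$.

Suppose that both halves satisfy the bound with some $\rho\le1$. Take $f$ with $E_Jf=0$, and put $g=P_{J_1}f$, $t_1=\|E_{J_1}f\|_2$ and $t_2=\|f-E_{J_1}f\|_2$. Each $P_{J_j}$ fixes the range of $E_{J_j}$ and preserves its orthogonal complement. So $\|g\|_2^2\le t_1^2+\rho^2t_2^2$ and $\|E_{J_2}g\|_2\le2\eta t_1+\rho t_2$. It follows that
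\begin{align*}
\|P_{J_2}g\|_2^2&\le\rho^2\|g\|_2^2+(1-\rho^2)\|E_{J_2}g\|_2^2\\
&\le\rho^2(t_1^2+t_2^2)+4\eta\rho t_1t_2+4\eta^2t_1^2\le(\rho+2\eta)^2\|f\|_2^2 .
\end{align*}
The norm is zero for a singleton and is always at most one. Induction completes the proof.
\end{proof}

\begin{lem}\label{lem:T}
Under either hypothesis of Theorem \ref{thm:1}, with $c_0$ small, there are absolute constants $C$ and $\varrho<1$ such that $\|\cT\|\le C$, and $\|\cT f\|_2\le\varrho\|f\|_2$ whenever $\pi(f^\circ)=0$.
\end{lem}

\begin{proof}
Write $\cT_i=Q_i+R_iE_i$, where $Q_i=\Pi_i^{\otimes q}E_i$ is an orthogonal projection and $R_i=U_i^{\otimes q}-\Pi_i^{\otimes q}$. Every nonzero entry of $R_ig$ has an index equal to $i$, and no nonzero entry of $Q_ig$ has one.

Define seminorms by $[g]_i=\|h_i^Tg\|_2$ if $q=1$, and by $[g]_i^2=\|h_i^Tg\|_2^2+\|gh_i\|_2^2$ if $q=2$. The function $E_if$ does not depend on $x_i$, so it can be moved inside $G_i$. Lemma \ref{lem:G} and the bound on the matrix with rows $h_i$ then give
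\begin{equation}\label{eq:semi}
\|R_iE_if\|_2\le C[E_if]_i,\qquad \sum_i[g]_i^2\le18\eta^2\|g\|_2^2 .
\end{equation}

\noindent\textbf{Random scan.} Put $\mathcal E=\sum_i\|f-Q_if\|_2^2$. We have $[E_if]_i\le[f]_i+C\eta\|f-Q_if\|_2$. By convexity, orthogonality and \eqref{eq:semi},
$$
\Big\|\frac1k\sum_i\cT_if\Big\|_2^2\le\|f\|_2^2-\frac{\mathcal E}k+\frac{C\eta^2}k\big(\|f\|_2^2+\mathcal E\big).
$$
Each entry other than $f^\circ$ is annihilated by some $Q_i$. Together with \eqref{eq:gap}, this gives $\mathcal E\ge\|f\|_2^2/3$ when $\pi(f^\circ)=0$. For small $\eta$, both claims follow by taking the $k$th power.

\medskip\noindent\textbf{Deterministic scan.} Put $f_0=f$, $f_i=\cT_if_{i-1}$, $w_i=R_iE_if_{i-1}$ and $S^2=\sum_i\|w_i\|_2^2$. For $J=(i_0,i_1]$ let $Q_J=Q_{i_1}\cdots Q_{i_0+1}$. Then
$$
f_{i_1}=Q_Jf_{i_0}+w_J,\qquad w_J=\sum_{i\in J}Q_{(i,i_1]}w_i .
$$
The two terms on the right of the first equation occupy disjoint sets of entries. An entry has at most two indices, so $\|w_J\|_2^2\le2\sum_{i\in J}\|w_i\|_2^2$. Telescoping over any partition of $(0,k]$ into intervals gives
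\begin{equation}\label{eq:tel}
\sum_J\big(\|f_{i_0}\|_2^2-\|Q_Jf_{i_0}\|_2^2\big)\le\|f\|_2^2+2S^2 .
\end{equation}

The operator $Q_J$ annihilates entries with an index in $J$ and acts as $P_J$ on the others. By Lemma \ref{lem:block} we may assume $\|P_J-E_J\|\le1/2$. Hence $\|g-Q_Jg\|_2^2\le3(\|g\|_2^2-\|Q_Jg\|_2^2)$ for all $g$. For every partition it follows that
\begin{equation}\label{eq:inc}
\sum_J\|f_{i_1}-f_{i_0}\|_2^2\le C\big(\|f\|_2^2+S^2\big).
\end{equation}

Now write $E_if_{i-1}=f+(f_{i-1}-f)+(E_i-I)f_{i-1}$. Split the middle term into increments over dyadic intervals, with at most one interval of each length. For a fixed length, \eqref{eq:semi} and \eqref{eq:inc} bound the sum over $i$ of the squared seminorms of these increments by $C\eta^2(\|f\|_2^2+S^2)$. The first term obeys the same bound. So does the last, by \eqref{eq:tel} for the partition into singletons. There are at most $\ell_k$ lengths, and Minkowski's inequality yields
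$$
S\le C\eta\ell_k(\|f\|_2+S).
$$
For small $c_0$ this gives $\sqrt2S\le\|f\|_2/4$. Finally, $\|\cT f\|_2\le\|P_{(0,k]}f^\circ\|_2+\sqrt2S$. This is at most $\frac54\|f\|_2$ in general, and at most $\frac34\|f\|_2$ if $\pi(f^\circ)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
Increasing $\eta$ if necessary, take $\eta=c_0/b_k$.

\medskip\noindent\textbf{Synchronization.} Let $\Theta$ be a $\sqrt2$-Lipschitz map from the standard Gaussian to $\pi_s$, and let $Z,Z'$ be independent standard Gaussian vectors. The path $\Theta(Z\cos t+Z'\sin t)$ joins two independent draws from $\pi_s$, and each of its points has law $\pi_s$. Run the sampler from every point of the path with common random numbers. For almost every $t$, the derivative $\delta_n$ in $t$ obeys the unforced recursion. The function $f=\E[\omega_0^{\otimes2}\mid X_0]$ has $f^\circ=0$ and $\|f\|_2\le Ck$. Thus
$$
\E|\delta_n|^2=\pi_s(\mathrm{tr}\,\cT^nf)\le Ck^{3/2}\varrho^n .
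$$
Integration in $t$ proves the last assertion of the theorem. Applying it to both components of two independently started stationary coupled chains proves uniqueness.

\medskip\noindent\textbf{Variance.} By approximation, assume that $\varphi$ is smooth and $\|\varphi\|_{\Lip}\le1$. Stationary Langevin diffusions for the potentials $V_s$, driven by one Brownian motion, provide variables $X_0^s\sim\pi_s$ with $|X_0^s-X_0^{s'}|\le2|s-s'|$. Run the Gibbs sampler for $\pi_s$ from $X_0^s$, with the same random numbers for all $s$. For almost every $s$, the derivative $\delta_n=\partial_sX_n^s$ obeys the forced recursion.

Put $\Sigma_n=\E[\omega_n^{\otimes2}\mid X_n^s]$. Then $\|\Sigma_0\|_2\le C\eta^{-2}$ and $\Sigma_{n+1}-\Sigma_n=\cT^n(\Sigma_1-\Sigma_0)$, where $(\Sigma_1-\Sigma_0)^\circ=0$. Lemma \ref{lem:T} gives $\sup_n\|\Sigma_n\|_2\le C\eta^{-2}$. Consequently $\E[\omega_n\mid X_n^s]=\eta\Sigma_ne_0$ has norm at most $C\eta^{-1}$.

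Let $\zeta_n=\nabla\varphi(X_n^s)\cdot\delta_n$ and $f=\E[(\zeta_n-\E\zeta_n)\omega_n\mid X_n^s]$. The preceding bounds give $\|f\|_2\le C\eta^{-2}$, and $\pi_s(f^\circ)=0$. By Lemma \ref{lem:T} with $q=1$,
$$
|\Cov(\zeta_n,\zeta_{n+j})|=\big|\pi_s\big((0,\nabla\varphi)\cdot\cT^jf\big)\big|\le C\varrho^j\eta^{-2},\qquad j\ge0 .
$$
Since $\varphi(X_n^\epsilon)-\varphi(X_n^0)=\int_0^\epsilon\zeta_n\,ds$, any $N$ consecutive differences have a sum with variance at most $CN\epsilon^2\eta^{-2}$.

Start the stationary coupled chain independently of $(X_0^s)_s$ and give it the same random numbers. By synchronization, its distance from $(X_n^0,X_n^\epsilon)$ tends to zero in mean square. Moving the window of $N$ times to infinity gives $\cV_N(\varphi)\le C\epsilon^2\eta^{-2}$.
\end{proof}

From here on the scan is deterministic. The next two lemmata serve both parts of Theorem \ref{thm:2}. The first uses the Poisson equation, as in \cite{jlx}.

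\begin{lem}\label{lem:mart}
Let $\psi$ be Lipschitz and $\varphi=\psi-K_0\psi$. For a stationary coupled chain put $\sigma(\psi)^2=\E\,\Var(\psi(Y_1)-\psi(X_1)\mid X_0,Y_0)$. Then $\varphi$ is Lipschitz and
$$
\big|\cV_N(\varphi)^{1/2}-\sigma(\psi)\big|\le C_k\|\psi\|_{\Lip}\Big(\epsilon+N^{-1/2}\big(\E|Y_0-X_0|^2\big)^{1/2}\Big).
$$
\end{lem}

\begin{proof}
The sweep is Lipschitz in $(s,x)$. Hence $K_0\psi$ is Lipschitz, and $g=(K_\epsilon-K_0)\psi$ is bounded by $C_k\|\psi\|_{\Lip}\epsilon$. With $d_n=\psi(Y_n)-\psi(X_n)$,
$$
\sum_{n=1}^N\{\varphi(Y_n)-\varphi(X_n)\}=\sum_{n=1}^N\{d_{n+1}-\E[d_{n+1}\mid X_n,Y_n]\}+d_1-d_{N+1}+\sum_{n=1}^Ng(Y_n).
$$
The first sum is a martingale with variance $N\sigma(\psi)^2$. For the last sum, work under $\pi_\epsilon$ and note that
$$
\|f-E_if\|_2^2\le\|f-P_{(0,i]}f\|_2^2\le k\big(\|f\|_2^2-\|P_{(0,k]}f\|_2^2\big).
$$
By \eqref{eq:gap}, $P_{(0,k]}$ and its adjoint $K_\epsilon$ have squared norm at most $1-1/(3k^2)$ on centred functions. So the last sum has variance at most $C_kN\sup g^2$. Apply the triangle inequality for standard deviations.
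\end{proof}

\begin{lem}\label{lem:GS}
Assume (H2) and let $L$ be the strictly lower triangular part of $A$. Let an unforced sweep send $\delta$ to $\delta'$, with value $\delta^{(i)}$ after the $i$th update. Then
\begin{equation}\label{eq:GS}
(I+L)\delta'+L^T\delta=-r,\qquad r_i=\frac{G_i(\nabla\partial_iW)}{G_i1}\cdot\delta^{(i)} .
\end{equation}
For any vectors satisfying the first equation, $d=\delta-\delta'$ satisfies
\begin{equation}\label{eq:en}
(I+L)d=A\delta+r,\qquad |\delta|_A^2-|\delta'|_A^2=|d|^2-2r\cdot d\ge-|r|^2 .
\end{equation}
Also $\|L\|\le a\ell_k$ and $\|(I+L)^{-1}\|\le2$.
\end{lem}

\begin{proof}
Multiply the left side of \eqref{eq:tan} by $1=G_i(1+\partial_{ii}W)$, collect terms and divide by $G_i1$. This gives \eqref{eq:GS}. The identity $2d^T(I+L)d=|d|^2+|d|_A^2$ gives \eqref{eq:en} and the bound on the inverse. Repeated bisection of the index set writes $L$ as a sum of $\lceil\log_2k\rceil$ matrices. Each is a direct sum of submatrices of $A-I$, so each has norm at most $a$.
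\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}(1)]
The ratio in \eqref{eq:GS} is an average, so $|r|\le\theta(|\delta|+|d|)$. The first equation in \eqref{eq:en} then gives $|\delta|\le3(1+a\ell_k)|d|$. Hence $|r|\le|d|/4$, and
\begin{equation}\label{eq:contr}
|\delta|_A^2-|\delta'|_A^2\ge\frac{|d|^2}2\ge\frac{|\delta|^2}{18(1+a\ell_k)^2}.
\end{equation}
Thus the sweep for $\pi_0$ is a strict contraction in $|\cdot|_A$, uniformly in the random numbers. The two sweeps differ by at most $C_k\epsilon$, so stationarity forces $|Y_0-X_0|\le C_k\epsilon$. The function $\psi=\sum_{n\ge0}\{K_0^n\varphi-\pi_0(\varphi)\}$ satisfies $\|\psi\|_{\Lip}\le C_k\|\varphi\|_{\Lip}$ and $\psi-K_0\psi=\varphi-\pi_0(\varphi)$. Apply Lemma \ref{lem:mart}.
\end{proof}

\section{Analysis of the Example}\label{app:B}

We first prove expansion for a limiting diffusion. We then transfer it to the Gibbs sampler and deduce the variance bounds. We identify $\mathbb C$ with $\R^2$, so that $\nabla F$ is complex valued and $\nabla^2F$ is a real-linear map.

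\begin{lem}\label{lem:sde}
For every $M$ there are $t_*\ge1$ and a smooth, radial, compactly supported $F$ with the following property. Let $B$ be a planar Brownian motion and
\begin{equation}\label{eq:sde}
dv=\{-\tfrac12v+\ii\nabla F(v)\}dt+dB,\qquad dw=\{-\tfrac12w+\ii\nabla^2F(v)w\}dt .
\end{equation}
If $\frac12\le|v_0|\le2$ and $w_0\ne0$, then $\PP\big(\tfrac12<|v_{t_*}|<2,\ |w_{t_*}|>M|w_0|\big)\ge0.7$.
\end{lem}

\begin{proof}
First take $F=\log|v|$ and write $v=\rho e^{\ii\vartheta}$. The radius $\rho$ is that of a planar Ornstein--Uhlenbeck process with standard Gaussian invariant law, so it never vanishes. The angle satisfies $d\vartheta=\rho^{-2}dt+\rho^{-1}dB'$, where $B'$ is a real Brownian motion independent of $\rho$.

The Hessian of $F$ has radial eigenvalue $-\rho^{-2}$ and tangential eigenvalue $\rho^{-2}$. Put $w=e^{-t/2}e^{\ii\vartheta}z$ and change time to $\tau_t=\int_0^t\rho^{-2}$. We obtain the Stratonovich equation
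$$
dz=-2\ii\,\mathrm{Re}(z)\,d\tau-\ii z\circ dB''_\tau,
$$
with $B''$ a Brownian motion independent of $\rho$. For $\alpha=\arg z$ this reads
$$
d\alpha=-2\cos^2\alpha\,d\tau-dB''_\tau,\qquad d\log|z|=-\sin(2\alpha)\,d\tau .
$$
The angle $\alpha$ is a uniformly ergodic diffusion on the circle. Its invariant density $\mu$ is positive and solves $\frac12\mu''=-(2\mu\cos^2\alpha)'$, so it is not constant. Multiplying by $\log\mu$ and integrating by parts gives
$$
-\int\sin(2\alpha)\,\mu\,d\alpha=\frac14\int\frac{\mu'^2}{\mu}\,d\alpha>0 .
$$
(This is a simple case of the Fisher information identity of \cite{bbp}.) Hence $\tau^{-1}\log(|z_\tau|/|z_0|)$ tends in probability to a positive constant, uniformly in $z_0$.

The function $|v|^{-2}$ has infinite mean under the planar Gaussian. The ergodic theorem, applied to its truncations, gives $\tau_t/t\to\infty$ in probability, uniformly in $\rho_0\in[\frac12,2]$. Therefore $|w_t|/|w_0|\to\infty$ in probability, with the same uniformity. Also $\PP(\frac12<\rho_t<2)\to e^{-1/8}-e^{-2}>0.74$.

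Choose $t_*$ so that the required event has probability at least $0.72$. Then choose an annulus that contains the path up to time $t_*$ with probability at least $0.99$, and modify $F$ only outside it.
\end{proof}

Fix $\beta\in(0,1]$ and $M=4^{1/\beta}$, and take $F,t_*$ from Lemma \ref{lem:sde}. In the next two lemmata, constants depend only on $F$ and $t_*$, and
$$
\chi=a+\Lambda^{-1}
$$
is small. We consider only the $x$-part of the sampler for $V$, which does not interact with $y$. Its non-Gaussian potential is $W=F(u)/\Lambda$. In real coordinates, $L$ is the matrix of Lemma \ref{lem:GS}, and its transpose is the adjoint $L^*$. Put
$$
\lambda=1+\ii\Lambda,\qquad \tu(x)=\lambda^{-1}\langle e,(I+L)x\rangle,\qquad H=-(I+L)^{-1}L^* .
$$
For $1\le i\le2p$, let $u_i(x)$ be the value of $u$ at the vector obtained from $(I+L)^{-1}x$ by setting all but its first $i$ real coordinates to zero.

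\begin{lem}\label{lem:lin}
We have $|\tu(x)-u(x)|\le Ca|x|/\Lambda$ and $|u_i(x)|\le C|x|/\Lambda$. Moreover $|Hx|_A\le\gamma|x|_A$, where $\gamma=1-c\Lambda^{-2}$.
\end{lem}

\begin{proof}
For $0\le t<p$, the antisymmetry of the cotangent gives
$$
\sigma_t:=\sum_{j=1}^t\frac1p\cot\frac{\pi j}p=\frac1\pi\log\min(t+1,p-t)+O(1).
$$
Hence $p^{-1}\sum_t(\sigma_t-\pi^{-1}\log p)^2\le C$. Let $e^{(j)}$ be $e$ with its entries after the $j$th set to zero. The $l$th entry of $L^*e^{(j)}$ is $-\ii ap^{-1/2}\sigma_{j-l}$ for $l\le j$, and zero otherwise. So $|L^*e^{(j)}+\ii\Lambda e^{(j)}|\le Ca$, that is,
$$
\langle e^{(j)},(I+L)x\rangle=\lambda\langle e^{(j)},x\rangle+O(a|x|).
$$
The case $j=p$ is the first claim. Replacing $x$ by $(I+L)^{-1}x$ gives the second claim for $i=2j$. For $i=2j-1$, use the real part for $j$ and the imaginary part for $j-1$. The last claim is \eqref{eq:contr} with $W=0$.
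\end{proof}

The quadratic form
$$
\fq(x)=\frac{\Lambda^2}{a^2}|\tu(x)-u(x)|^2+\frac{\Lambda^2}{2p}\sum_{i=1}^{2p}|u_i(Ax)|^2+\frac{|x|^2}p
$$
will control the approximation errors. By Lemma \ref{lem:lin} its trace is at most $C$. Define a norm by
$$
|x|_*^2=\Lambda^{-2}\sum_{n\ge0}\gamma^{-n}\fq(H^nx).
$$
This quadratic form also has trace at most $C$, and $|Hx|_*^2\le\gamma|x|_*^2$. Let $m=\lceil t_*\Lambda^2\rceil$, and define a compact set and a cone by
$$
\mathsf S=\{x:\tfrac12\le|\tu(x)|\le2,\ |x|_*\le\chi^{-1/2}\},\qquad
\mathsf C=\{\delta:|\delta|_A\le\Gamma|\tu(\delta)|\}.
$$

\begin{lem}\label{lem:exp}
There are $\Gamma\ge2$ and $\chi_0\in(0,1)$ such that the following holds for $\chi\le\chi_0$. Start the sampler at any $X_0\in\mathsf S$, and the unforced recursion at any nonzero $\delta_0\in\mathsf C$. Then
$$
\PP\big(X_m\in\mathrm{int}\,\mathsf S,\ \ \delta_m\in\mathrm{int}\,\mathsf C,\ \ |\tu(\delta_m)|>M|\tu(\delta_0)|\big)\ge0.6 .
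$$
\end{lem}

\begin{proof}
\textbf{One sweep.} Along a coordinate line, the potential is a quadratic with unit curvature plus $W$, where $|\partial_iW|\le C/(\Lambda\sqrt p)$ and $|\partial_{ii}W|\le C/(\Lambda p)$. Apply Lemma \ref{lem:G} to the interpolation from $0$ to $W$. This gives
\begin{equation}\label{eq:base}
(I+L)(X_{n+1}-X_n)=-AX_n+Z-g,\qquad |g_i|\le\frac C{\Lambda\sqrt p},
\end{equation}
where $Z$ is the vector of normal variables used in the sweep.

Throughout the interpolation, the quantile is within $|Z_i|+C$ of the centre of the quadratic. The diffusion in Lemma \ref{lem:G}, started there, has mean displacement at most $C(1+|Z_i|)$ at all times. At that point, therefore,
\begin{equation}\label{eq:loc}
Gf=f\,G1+O\big(\|f\|_{\Lip}(1+|Z_i|)\big),\qquad G1=1+O(1/(\Lambda p)),
\end{equation}
for any Lipschitz function $f$ on the line. Writing $X^{(i)}$ for the state after the $i$th update, we obtain
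$$
g_i=\partial_iW(X^{(i)})+O\Big(\frac{1+|Z_i|}{\Lambda p}\Big),\qquad u(X^{(i)})-u(X_n)=u_i(Z-g-AX_n).
$$

\noindent\textbf{Bounds on the state.} By \eqref{eq:base}, $X_n=H^nX_0+N_n+R_n$, where $N_n$ collects the terms $Z$ and $R_n$ the terms $g$. The vector $N_n$ is centred Gaussian. Its covariance is at most $A^{-1}$, since the Gaussian sweep preserves the law with that covariance. The inequality in \eqref{eq:en} gives $|R_n|_A^2\le Cn\Lambda^{-2}\le C$ for $n\le m$. The trace bounds now imply
\begin{equation}\label{eq:q}
\Lambda^{-2}\sum_{n<m}\E\,\fq(X_n)\le C\chi^{-1},\qquad \E|N_m+R_m|_*^2\le C .
\end{equation}
Also $|H^mX_0|_*\le(1-c)\chi^{-1/2}$. Thus $|X_m|_*<\chi^{-1/2}$ with probability $1-O(\chi)$.

\medskip\noindent\textbf{Bounds on the derivative.} In \eqref{eq:GS} we have $|r|\le C\Lambda^{-1}\max_i|u(\delta^{(i)})|$ and $u(\delta^{(i)})-u(\delta_n)=-u_i(A\delta_n+r)$. For small $\chi$, Lemma \ref{lem:lin} therefore gives
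$$
|r|\le C\Lambda^{-1}\big(|\tu(\delta_n)|+\Lambda^{-1}|\delta_n|\big).
$$
By \eqref{eq:en} and Gronwall's inequality, $|\delta_n|\le C|\delta_0|$ for $n\le m$. Since $Ae=e$,
\begin{equation}\label{eq:du}
\lambda\{\tu(\delta_{n+1})-\tu(\delta_n)\}=-u(\delta_n)-\langle e,r\rangle .
\end{equation}
We have $|1-\lambda^{-1}|<1$, so Lemma \ref{lem:lin} and a second use of Gronwall's inequality give $|\tu(\delta_n)|\le C(|\tu(\delta_0)|+\chi|\delta_0|)$. Summing \eqref{eq:en} once more yields, for every value of the random numbers,
$$
|\delta_m|_A\le|\delta_0|_A+C_1\big(|\tu(\delta_0)|+\chi|\delta_0|_A\big).
$$
Take $\Gamma=\max(C_1,2)$ and $\chi\le1/\Gamma$. Then $|\delta_m|_A\le3\Gamma|\tu(\delta_0)|$. As $M\ge4$, the inequality $|\tu(\delta_m)|>M|\tu(\delta_0)|$ implies $\delta_m\in\mathrm{int}\,\mathsf C$.

\medskip\noindent\textbf{Diffusion limit.} Normalize $|\tu(\delta_0)|=1$. Take the inner product of \eqref{eq:base} with $e$, and apply \eqref{eq:loc} to the averages that define $r$ in \eqref{eq:du}. This gives
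\begin{align*}
\tu(X_{n+1})&=(1-\lambda^{-1})\tu(X_n)-(\lambda\Lambda)^{-1}\nabla F(\tu(X_n))+\lambda^{-1}\langle e,Z\rangle+\mathcal E_n,\\
\tu(\delta_{n+1})&=(1-\lambda^{-1})\tu(\delta_n)-(\lambda\Lambda)^{-1}\nabla^2F(\tu(X_n))\,\tu(\delta_n)+\mathcal E_n' .
\end{align*}
The errors have three sources. Up to the factor $C(1+\E\,\fq(X_n)^{1/2})$, their expected sizes are:
\begin{itemize}
\item $a\Lambda^{-2}$, from replacing $u$ by $\tu$;
\item $\Lambda^{-3}$, from replacing $X^{(i)},\delta^{(i)}$ by $X_n,\delta_n$;
\item $\Lambda^{-2}p^{-1/2}$, from \eqref{eq:loc}.
\end{itemize}
Each is at most $C\chi\Lambda^{-2}$. By \eqref{eq:q}, $\sum_{n<m}\E(|\mathcal E_n|+|\mathcal E_n'|)\le C\chi^{1/2}$.

Write $1-\lambda^{-1}=\varsigma(1+\Lambda^{-2})^{-1/2}$, where $|\varsigma|=1$ and $\varsigma\to1$ as $\chi\to0$. Put $v_n=\varsigma^{-n}\tu(X_n)$ and $w_n=\varsigma^{-n}\tu(\delta_n)$. The function $F$ is radial, $\langle e,Z\rangle$ is a standard planar Gaussian, and $-(\varsigma\lambda\Lambda)^{-1}=\ii\Lambda^{-2}(1+o(1))$. Hence $(v_n,w_n)$ is the Euler scheme for \eqref{eq:sde} with step $\Lambda^{-2}$, up to factors $1+o(1)$ in the coefficients and the errors above. The variables $w_n$ are bounded, so the coefficients are Lipschitz on the region visited.

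By Gronwall's inequality, $(v_m,w_m)$ converges in law to the solution of \eqref{eq:sde} at time $t_*$, along any sequence with $\chi\to0$ and convergent $(v_0,w_0)$. These initial values lie in a fixed compact set. Lemma \ref{lem:sde} and the portmanteau theorem give the claim, uniformly in $X_0$ and $\delta_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}(2)]
Use \eqref{eq:ex} with $\chi_0a$ in place of $a$. Then $\Lambda\ge c\chi_0C_\beta/\theta$. For large $C_\beta$ we have $\chi\le\chi_0$, and the non-Gaussian part of $V$ has size at most $\theta/2$. Since $D$ has bounded Hessian, (H2) holds for small $\epsilon$. From now on constants may depend on the example, but not on $\epsilon$ or on the stationary law.

Let $\Xi_s(x,z_0,z)$ be the $x$-part of a sweep for $V_s$, where $z_0$ is the normal variable used for $y$. It does not depend on the old value of $y$, because $y$ is updated first.

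\medskip\noindent\textbf{Growth of small differences.} There is $\tau>0$ with the following property. Suppose that $\epsilon\le\tau$, $x\in\mathsf S$, $\Delta\in\mathsf C$ and $0<|\tu(\Delta)|\le\tau$. Run $m$ sweeps of $\Xi_\epsilon$ from $x$ and $x+\Delta$ with the same random numbers, ending at $x'$ and $x'+\Delta'$. Then
\begin{equation}\label{eq:grow}
\PP\big(x'\in\mathsf S,\ \Delta'\in\mathsf C,\ |\tu(\Delta')|\ge M|\tu(\Delta)|\big)\ge\tfrac12 .
\end{equation}
Otherwise there would be a sequence of violations with $\epsilon,\Delta\to0$, along which $x$ and $\Delta/|\tu(\Delta)|$ converge. Since $\Xi$ is $C^1$, the normalized differences would converge to the unforced derivative for every value of the random numbers. The event in Lemma \ref{lem:exp} is open, so Fatou's lemma would give a contradiction.

\medskip\noindent\textbf{Creation of a difference.} By \eqref{eq:tan}, $\partial_s\Xi_s|_{s=0}=\sin(z_0)\,b(x,z)$ for a continuous function $b$. The map $z\mapsto\Xi_0(x,z_0,z)$ is onto and does not depend on $z_0$. So we can fix $(x_*,z_*)$ that is mapped to $e$.

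As $R\to\infty$, the calculation of Lemma \ref{lem:GS} and dominated convergence show that $Rb(x_*,z_*)\to b_\infty$, where
$$
(I+L)b_\infty=-r-(I+L)e,\qquad |r|\le\frac{\sqrt2\sup\|\nabla^2F\|}{\Lambda}|b_\infty| .
$$
Thus $b_\infty\to-e$ as $\chi\to0$. We may suppose $\chi_0$ was chosen so small that $e\in\mathrm{int}\,\mathsf S$ and $b_\infty\in\mathrm{int}\,\mathsf C$. Fix $R$ so that $b(x_*,z_*)\in\mathrm{int}\,\mathsf C$.

Take two copies $(X^\pm,Y^\pm)$ of a stationary coupled chain. Give them the same initial state and the same random numbers, except that $z_0$ has opposite signs in the first sweep. The $x$-parts of $X^+$ and $X^-$ coincide at all times. Let $\Delta_n$ be the $x$-part of $Y_n^--Y_n^+$. By stationarity,
\begin{equation}\label{eq:two}
\E|\Delta_n|^2\le4\,\E|Y_0-X_0|^2\quad\text{for all }n .
\end{equation}
Also $\Delta_1=-2\epsilon\sin(z_0)b+o(\epsilon)$, uniformly on compact sets. With probability at least $c$, we have $z_0\in[1,2]$, and $z$ and the $x$-part of $Y_0$ lie in small fixed neighbourhoods of $z_*$ and $x_*$. On this event, for small $\epsilon$, the $x$-part of $Y_1^+$ lies in $\mathsf S$, $\Delta_1\in\mathsf C$, and $|\tu(\Delta_1)|\ge c\epsilon$.

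Let $j_*$ be the least integer with $M^{j_*}c\epsilon>\tau$. Apply \eqref{eq:grow} repeatedly, until $|\tu(\Delta)|$ first exceeds $\tau$. This gives
$$
\PP\Big(\max_{0\le j\le j_*}|\tu(\Delta_{1+jm})|>\tau\Big)\ge c\,2^{-j_*}\ge c\,\epsilon^{\beta/2}.
$$
A union bound, Chebyshev's inequality and \eqref{eq:two} yield
\begin{equation}\label{eq:low}
\E|Y_0-X_0|^2\ge\frac{c\,\epsilon^{\beta/2}}{\log(1/\epsilon)},
\end{equation}
which proves the first assertion.

\medskip\noindent\textbf{Time averages.} Since $\nabla W$ and $\nabla D$ are bounded, Lemma \ref{lem:G} shows that both sweeps differ from the same contracting Gaussian sweep by a bounded amount. Stationarity therefore gives $|Y_1-X_1|\le C_2$ almost surely.

Fix a coordinate $j$ and condition on $(X_0,Y_0)$. Let $d=Y_{1,j}-X_{1,j}$, with conditional mean $\bar d$. Then
$$
e^{\ii Y_{1,j}/C_2}-e^{\ii X_{1,j}/C_2}=e^{\ii X_{1,j}/C_2}\big(e^{\ii\bar d/C_2}-1\big)+O(|d-\bar d|).
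$$
Each full conditional density is bounded below on a unit interval around its mode. Hence $e^{\ii X_{1,j}/C_2}$ has conditional variance at least $c$. As $|\bar d|\le C_2$, it follows that $\bar d^{\,2}$ is at most $C$ times the sum of the conditional variances of $d$ and of the left side. Summing over $j$ gives
$$
\E|Y_1-X_1|^2\le C\sum_\psi\sigma(\psi)^2,
$$
where $\psi$ ranges over the $3k$ functions $t$, $\cos(t/C_2)$ and $\sin(t/C_2)$ of a single coordinate $t$. Let $\mathsf F$ consist of the corresponding functions $\psi-K_0\psi$. Lemma \ref{lem:mart} and \eqref{eq:low} complete the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:3}]
Suppose that $\E|Y_0-X_0|^2\le C\epsilon^2$ along a sequence $\epsilon\to0$. Let $(X^t,Y^t)$ be the state after $t$ single updates. Its coordinates come from two consecutive sweeps, so $\E|Y^t-X^t|^2\le2C\epsilon^2$. The variables
$$
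\epsilon^{-1}\E[Y^t-X^t\mid X^0,\dots,X^t]
$$
belong to $L^2$ of the path law of $X$, which does not depend on $\epsilon$. Along a subsequence they converge weakly, for every $t$, to limits $\delta^t$ with $\E|\delta^t|^2\le2C$.

We claim that $\delta^t$ obeys the forced recursion \eqref{eq:tan} at $s=0$. Let update $t$ be at coordinate $i$. Given $X^{t-1}$, the variable $X_i^t$ is independent of the past of both chains. So the other entries of $\delta$ do not change.

Let $g\in C_c^\infty(\R)$, and put $\bar g(s,x)=\E g(T_i^s(x,Z))$, which is bounded and $C^2$. For any bounded, compactly supported function $\Psi$ of $X^0,\dots,X^{t-1}$, the coupling satisfies
$$
\E\big[\Psi\{g(Y_i^t)-g(X_i^t)\}\big]=\E\big[\Psi\{\bar g(\epsilon,Y^{t-1})-\bar g(0,X^{t-1})\}\big].
$$
Expand both sides to first order. The remainders are $O(\epsilon^2)$. Dividing by $\epsilon$ and passing to the limit gives
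$$
\E\big[\Psi\,g'(X_i^t)(\delta_i^t-\hat\delta_i^t)\big]=0,
$$
where $\hat\delta_i^t$ is the value that \eqref{eq:tan} prescribes from $\delta^{t-1}$. Thus the product of $\delta_i^t-\hat\delta_i^t$ with the conditional density of $X_i^t$ is almost everywhere constant in $X_i^t$. It is integrable over $\R$, so it vanishes. This proves the claim.

The path of $X$ can be represented by quantile updates, so we may reverse the sign of $z_0$ in the first sweep as before. The $x$-parts of the two solutions of the forced recursion then differ by $2\sin(z_0)b$ after one sweep. Afterwards their difference obeys the unforced recursion. By Lemma \ref{lem:exp}, its second moment after $1+jm$ sweeps is at least $c\,2^{-j}M^{2j}$. This is unbounded in $j$, which contradicts $\E|\delta^t|^2\le2C$.
\end{proof}

\end{document}
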